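# Global Stability of Fluid Flows Need Not Have a Critical Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady flow is often assumed to be globally stable exactly when its Reynolds number lies below a critical value. We show that this is false for the three-dimensional Navier–Stokes equations. Given any three disjoint compact sets of Reynolds numbers, we construct a body-forced flow in a long periodic box whose velocity profile does not depend on the Reynolds number. It is globally stable on the first set, linearly unstable on the second, and linearly but not globally stable on the third. Global stability is proved for all Leray–Hopf solutions, using a non-quadratic Lyapunov functional.

We then consider flows driven by tangential wall motion in an arbitrary smooth bounded domain. Over a compact range of Reynolds numbers, any continuous path of wall velocities can be imitated by fixing one wall velocity and changing only the viscosity, up to a boundary layer and an arbitrarily small error in the equations. Suppose that the domain carries one nondegenerate, linearly unstable wall-driven flow, as a narrow Taylor–Couette gap does. Global stability and instability can then be prescribed on any two disjoint compact sets, using either a fixed wall velocity or a fixed body force. All of these flows are smooth but specially designed.

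## 1. Background and problem statement

This paper asks whether a flow that is globally stable at one Reynolds number must be globally stable at every smaller one. The question arises in the work of Goulart and Chernyshenko [1] on Lyapunov functionals for fluids. We answer it by combining their point of view with the theory of mean flows driven by small-scale motion.

The velocity $u$ and pressure $p$ of an incompressible fluid in a three-dimensional domain $\Omega$ satisfy

$$\partial_tu+u\cdot\nabla u=-\nabla p+\nu\Delta u+f,\qquad \nabla\cdot u=0,\qquad \nu=1/Re. \tag{1}$$

Either $\Omega$ is a periodic box and the mean velocity is prescribed, or $\Omega$ has walls on which $u$ equals a prescribed tangential field. A perturbation $w=u-U$ of a smooth steady solution $U$ obeys

$$\partial_tw+w\cdot\nabla w+U\cdot\nabla w+w\cdot\nabla U=-\nabla p+\nu\Delta w,\qquad\nabla\cdot w=0. \tag{2}$$

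It has zero mean in the first case and vanishes on the walls in the second.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. A solution of (2) always means a Leray–Hopf solution [2]. This is a weak solution for which

$$\frac{d}{dt}\frac{\|w\|^2}{2}\le-\nu\|\nabla w\|^2-\langle w,w\cdot\nabla U\rangle \tag{3}$$

holds in integrated form, starting from $t=0$ and from almost every later time. Other differential inequalities are read in the same way.

We call $U$ *globally stable* if it is Lyapunov stable in $L^2$ and every solution of (2) tends to zero. It is *globally exponentially stable* if $\|w(t)\|\le Ce^{-\gamma t}\|w(0)\|$ for all solutions, with $\gamma>0$. A sufficient condition is *energy stability* [3, 4], meaning that the right side of (3) is at most $-c\|\nabla w\|^2$ with $c>0$.

The flow is *linearly stable* if all eigenvalues of the linearization of (2) have negative real part, and *linearly unstable* if one has positive real part. A linearly unstable flow is not Lyapunov stable [5, 6]. No steady solution with the same data can then be globally stable.

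### 1.1 The critical Reynolds number

There are two usual ways to vary $Re$. One fixes the profile $U$ in (2), so that the force is $U\cdot\nabla U-\nu\Delta U$ up to a gradient. The other fixes the force and the wall velocity, and lets $U$ change.

For a fixed profile, energy stability holds on an interval of Reynolds numbers. To go beyond that interval, Goulart and Chernyshenko [1] proposed functionals that depend nonlinearly on finitely many modes and on the energy of the rest. They searched by bisection for the largest Reynolds number that could be certified. They also observed that a certificate at one value need not give certificates at smaller values, and introduced an extra constraint to ensure that it does. Their method has since improved on the energy method for two-dimensional Couette and Poiseuille flows [7, 8, 9].

Global stability itself is commonly taken to be monotone in $Re$. For example, [7] states that there is a threshold $Re_G$ such that the laminar flow is globally stable if and only if $Re<Re_G$. Darrow, Carlson and Goluskin [9] instead define $Re_G$ as the first value at which global stability fails, and verify stability over whole intervals.

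Linear stability is known to be non-monotone, as the neutral curve of plane Poiseuille flow shows at a fixed wavenumber [10]. That does not settle the question, since other sustained motions may survive when the laminar flow regains linear stability. We know of no published example in which global stability is proved to be lost and then regained.

### 1.2 Main results

Our first result concerns a fixed profile. For a positive integer $L$, let

$$\Omega_L=(\mathbb R/2\pi\mathbb Z)^2\times(\mathbb R/2\pi L\mathbb Z).$$

**Theorem 1.** *Let $\mathcal G,\mathcal U,\mathcal S$ be pairwise disjoint compact subsets of $(0,\infty)$. There is a solenoidal trigonometric polynomial $v$, of period $2\pi$ in each variable, with the following property. For every sufficiently large $L$, the profile $U=e_3+L^{-1/2}v$ on $\Omega_L$, maintained by the force $U\cdot\nabla U-\nu\Delta U$, is*

1. *globally exponentially stable for $Re\in\mathcal G$;*
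2. *linearly unstable for $Re\in\mathcal U$;*
3. *linearly stable but not globally stable for $Re\in\mathcal S$.*

The set of globally stable Reynolds numbers can therefore have arbitrarily many components. Between them, stability may fail either linearly or at finite amplitude.

The second result concerns fixed driving. By a *container* we mean a smooth, bounded, connected domain in $\mathbb R^3$, or in $\mathbb R^2$ times a circle.

**Theorem 2.** *Suppose that a container carries a steady flow with $f=0$ and smooth tangential wall velocity, which is linearly unstable and has no zero eigenvalue. Let $\mathcal G,\mathcal U$ be disjoint compact subsets of $(0,\infty)$. Then there are data, independent of $Re$, for which (1) has an energy stable steady solution at every $Re\in\mathcal G$ and a linearly unstable one at every $Re\in\mathcal U$. The data may be taken to be either*

*(a) a smooth tangential wall velocity, with $f=0$; or*

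*(b) a smooth body force, with no-slip walls at rest.*

*The hypothesis holds for sufficiently thin solid tori of revolution and for sufficiently narrow, axially periodic Taylor–Couette gaps.*

Theorem 2 follows from an approximation result, Theorem 3, which holds in every container. That result shows that increasing the Reynolds number alone can imitate any continuous change of the wall velocity.

Sections 2 and 3 prove Theorem 1, with two lemmas deferred to the appendices. The physical mechanism is the anisotropic kinetic alpha effect of Frisch, She and Sulem [11]: a mean flow sweeps forced waves and so changes their momentum flux. A similar feedback appears in Plumb's model [12]. We show that this flux can be prescribed as a function of both mean velocity and viscosity, and that it controls perturbations of every size.

Sections 4–6 prove Theorems 2 and 3. There the mechanism is steady streaming [13], and the boundary layers are controlled by Hardy's inequality, as in Hopf's classical construction [2]. The idea of repeatedly generating terms by quadratic interaction of oscillations comes from control theory [14] and convex integration [15].

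## 2. A Reduced Model for Flow in a Long Box

Fix a compact interval $I=[\nu_-,\nu_+]$ of positive viscosities. The first two coordinate directions are called horizontal, and a subscript $h$ denotes horizontal components. We write $[g]$ for the horizontal mean of $g$, and $g^\circ=g-[g]$.

On $\Omega_L$, every solenoidal field $\phi$ of zero mean satisfies

$$[\phi_3]=0,\qquad\|\phi^\circ\|\le\|\nabla\phi\|,\qquad\|\phi\|\le L\|\nabla\phi\|. \tag{4}$$

### 2.1 Waves and their momentum flux

Call $v$ *admissible* if it is a finite sum of real waves $\hat v_j\cos(k_j\cdot x)$, with $k_j\in\mathbb Z^3$ and $k_j\cdot\hat v_j=0$, whose horizontal wavevectors are nonzero and distinct up to sign.

For a constant horizontal vector $\mu$, define on the cell $\Omega_1$

$$\mathcal L_\mu=-\nu\Delta+(e_3+\mu)\cdot\nabla,\qquad W^1=\mathcal L_\mu^{-1}\mathcal L_0v .$$

This is the linear response of the waves to the additional mean velocity $\mu$. The resulting change in the vertical flux of horizontal momentum is

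$$R(\mu,\nu)=\frac1{|\Omega_1|}\int_{\Omega_1}\big(W^1_3W^1_h-v_3v_h\big)\,dx .$$

**Lemma 1.** *Let $h$ be a continuous function on $\mathbb R\times I$ that vanishes at infinity, and let $\delta>0$. There is an admissible $v$ such that, for all $\mu\in\mathbb R^2$ and $\nu\in I$,*

$$\big|R(\mu,\nu)-\big(\mu_2h(\mu_2,\nu),\,-\mu_1h(\mu_1,\nu)\big)\big|\le\delta|\mu|. \tag{5}$$

The proof is in Appendix B. Uniformity over all $\mu$ is needed because large perturbations produce large mean velocities.

### 2.2 The equation for the corrected perturbation

Fix an admissible $v$ and set

$$\varepsilon=L^{-1/2},\qquad U=e_3+\varepsilon v,\qquad f=\varepsilon\mathcal L_0v+\varepsilon^2v\cdot\nabla v .$$

We take $L$ large. Constants $C$ may depend on $v$ and $I$, but not on $L$ or on $\nu\in I$. We usually omit the argument $\nu$.

Admissibility gives $[f]=0$, and also $\|f\|\le C\varepsilon\sqrt L=C$. By (4), the energy inequality for $\tilde u=\varepsilon v+w$ implies

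$$\frac d{dt}\frac{\|\tilde u\|^2}2\le-\nu\|\nabla\tilde u\|^2+C\|\nabla\tilde u\|.$$

For a suitable constant $C_0\ge1$, the ball

$$\mathcal B=\{w:\|\varepsilon v+w\|\le C_0L\}$$

is therefore forward invariant. Outside it, $\|\tilde u\|$ is comparable to $\|w\|$ and decays at rate at least $\nu/(2L^2)$. It suffices to work in $\mathcal B$.

We next replace the linear response by the exact one. For each $\mu$, let $W(x,\mu)$ be the small solenoidal field of zero mean on $\Omega_1$ that solves

$$\mathcal L_\mu W+W\cdot\nabla W+\nabla\pi=f. \tag{6}$$

The multiplier $\mathcal L_\mu^{-1}$ and its $\mu$-derivatives map $H^s$ to $H^{s+2}$ with bounds independent of $\mu\in\mathbb R^2$. The contraction mapping theorem therefore gives a solution, smooth in $(x,\mu)$, with

$$W(x,0)=\varepsilon v,\qquad W=\varepsilon W^1+O(\varepsilon^2),\qquad\pi=O(\varepsilon^2). \tag{7}$$

These estimates hold in $H^{10}(\Omega_1)$, uniformly in $\mu$, and also after one differentiation in $\mu$.

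Let $\Pi$ be the projection onto Fourier modes with

$$k_h=0,\qquad 0<|k_3|\le\eta:=\varepsilon^{4/5}.$$

The finitely many modes that we treat nonlinearly form the horizontal field $m(x_3)=\Pi w$. With $P$ the orthogonal projection onto solenoidal fields of zero mean, define

$$\chi(m)=P\big(W(x,m(x_3))-\varepsilon v\big),\qquad \widetilde W=\varepsilon v+\chi(m),$$

$$y=w-\chi(m),\qquad D=\|\nabla y\|.$$

Thus $y$ is the perturbation with the response of the waves removed.

**Lemma 2.** *For $w\in\mathcal B\cap H^1$,*

$$\|y-w\|\le C\varepsilon\|w\|,\quad\|\partial_3m\|\le2D,\quad\|m-\Pi y\|\le C\varepsilon D,\quad\|\widetilde W\|_\infty\le C\varepsilon. \tag{8}$$

*Equation (2) takes the form*

$$\partial_ty+(e_3+\widetilde W+y)\cdot\nabla y=-\nabla p+\nu\Delta y-L^{-1}\partial_3R(m)+\Theta, \tag{9}$$

*where $|\langle\Theta,\phi\rangle|\le C\varepsilon^{1/5}D\|\nabla\phi\|$ for every solenoidal $\phi$ of zero mean.*

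The proof is in Appendix A.

Along a weak solution, $m$ is Lipschitz in time with values in a finite-dimensional space. Hence $\chi(m)$ is an admissible test function. Expanding $\|w-\chi\|^2$ and using (3) gives the energy inequality for (9):

$$\frac d{dt}\frac{\|y\|^2}2\le-\nu D^2+L^{-1}\langle\partial_3y,R(m)\rangle+C\varepsilon^{1/5}D^2 . \tag{10}$$

## 3. Stability of a Fixed Profile

We now prove Theorem 1. Choose $I$ to contain the viscosities corresponding to $\mathcal G\cup\mathcal U\cup\mathcal S$. Choose continuous functions $\theta_u,\theta_s:I\to[0,1]$ such that $(\theta_u,\theta_s)$ equals $(0,0)$, $(1,0)$ and $(0,1)$ when $1/\nu$ lies in $\mathcal G$, $\mathcal U$ and $\mathcal S$ respectively. Apply Lemma 1 to

$$h(x,\nu)=\frac{3\nu/2}{1+x^2}\left(\theta_u(\nu)+\theta_s(\nu)\frac{x^2}{\varrho^4+x^2}\right). \tag{11}$$

The small numbers $\varrho$ and $\delta\le\nu_-/16$ depend only on $I$ and are fixed in Section 3.2. The field $v$ is chosen after them, and $L$ is chosen last.

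### 3.1 Global stability

By (4) and (8), $\|m\|\le2LD$. Suppose that $h\le3\nu/32$ at all values taken by the components of $m$. The flux term in (10) is then at most $2(\delta+3\nu/32)D^2\le5\nu D^2/16$. For large $L$ it follows that

$$\frac d{dt}\frac{\|y\|^2}2\le-\frac\nu2D^2\le-\frac\nu{2L^2}\|y\|^2 . \tag{12}$$

For $Re\in\mathcal G$ we have $h=0$, so (12) holds throughout $\mathcal B$. Since $\|y\|$ and $\|w\|$ are comparable, this and the decay outside $\mathcal B$ prove part 1.

For $Re\in\mathcal S$, inequality (12) holds whenever $\|m\|_\infty\le\varrho^2/4$. It therefore holds in some ball $\|y\|\le\varrho_0$, where we take $0<\varrho_0<\varrho\sqrt L$.

For smooth $w$, (12) is an inequality for the derivative of a functional along the vector field of (2). Replace $w$ by $\tau w$, divide by $\tau^2$, and let $\tau\to0$. This gives (12) for the linearized equation, with $\chi$ replaced by its linear part. So the flow is linearly stable for $Re\in\mathcal S$.

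### 3.2 Linear instability

Let $Re\in\mathcal U\cup\mathcal S$. Let $E_+$ be the span of

$$\big(\sin(x_3/L),\cos(x_3/L),0\big),\qquad\big(\cos(x_3/L),-\sin(x_3/L),0\big).$$

Both fields have curl eigenvalue $1/L$. Split $y=y_++y_-$ orthogonally, with $y_+\in E_+$, and put

$$Q=\|y_+\|^2-\|y_-\|^2,\qquad s=\|y\|/\sqrt L .$$

Test (9) with $y_+$. Advection by $e_3$ contributes nothing. By (4), the remaining advection term has magnitude

$$\Big|\int(\widetilde W_3+y_3)\,y^\circ\cdot\partial_3y_+\Big|\le C\varepsilon D^2+D^2\|\partial_3y_+\|_\infty\le C\varepsilon D^2,$$

because $\|\partial_3y_+\|_\infty\le CL^{-3/2}\|y\|\le C\varepsilon$ in $\mathcal B$. Hence

$$\frac d{dt}\frac{\|y_+\|^2}2=-\nu\|\nabla y_+\|^2+L^{-1}\langle\partial_3y_+,R(m)\rangle+O(\varepsilon^{1/5}D^2).$$

Subtracting this from (10) gives the corresponding upper bound for $y_-$.

By (5) and (11),

$$\big|R(\mu)-\tfrac32\nu(\mu_2,-\mu_1)\big|\le C_I\big(\delta|\mu|+|\mu|^2+\theta_s\varrho^2\big),$$

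where $C_I$ denotes constants that depend only on $I$. We also have $\|m\|_\infty\le C_I\sqrt L\,D$, $\|m\|\le2\|y\|$ and $L^{-1/2}\le D/s$. Replacing $R$ by the linear expression therefore changes each flux term by at most $C_I(\delta+s+\theta_s\varrho^2/s)D^2$.

By (8), we may then replace $m$ by $\Pi y$. The flux terms become

$$\frac{3\nu}{2L}\langle\operatorname{curl}\Pi y_\pm,\Pi y_\pm\rangle .$$

For $y_+$ this equals $\frac32\nu\|\nabla y_+\|^2$. The curl eigenvalues present in $\Pi y_-$ are $n/L$, with integers $n\ne0,1$. These satisfy $n\le n^2/2$, so the term for $y_-$ is at most $\frac34\nu\|\nabla y_-\|^2$. We obtain

$$\frac d{dt}\frac{\|y_+\|^2}2\ge\frac\nu2\|\nabla y_+\|^2-\beta D^2,\qquad\frac d{dt}\frac{\|y_-\|^2}2\le-\frac\nu4\|\nabla y_-\|^2+\beta D^2, \tag{13}$$

where

$$\beta=C_I(\delta+s+\theta_s\varrho^2/s)+C\varepsilon^{1/5}.$$

Fix $\delta$ and $\varrho$ so that $C_I(\delta+3\varrho)\le\nu_-/32$. For large $L$, we then have $\beta\le\nu/16$ in both of the following cases:

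- $Re\in\mathcal U$ and $s\le\varrho$;
- $Re\in\mathcal S$ and $\varrho\le s\le\sqrt3\,\varrho$.

In either case (13) gives

$$\frac{dQ}{dt}\ge\frac\nu4D^2\ge\frac\nu{4L^2}\|y\|^2 . \tag{14}$$

For $Re\in\mathcal U$, scaling as in Section 3.1 gives (14) for the linearized equation. A nonzero initial perturbation in $E_+$ has $Q>0$ by (8), and so grows exponentially. The linearized operator has compact resolvent and generates an analytic semigroup. It must therefore have an eigenvalue with positive real part, which proves part 2.

### 3.3 Sustained motion at finite amplitude

Let $Re\in\mathcal S$. We find a solution that does not decay by a connectedness argument of Ważewski's type [16]. The same idea underlies the numerical tracking of edge states [17]. Consider

$$\mathcal N=\{w:\|y_-\|^2\le\varrho^2L,\ Q\le\varrho^2L\}\subset\mathcal B .$$

On both faces of $\mathcal N$ we have $\varrho\le s\le\sqrt3\varrho$. The following three statements hold with uniform margins.

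- On the face $Q=\varrho^2L$, the function $Q$ increases, by (14).
- On the face $\|y_-\|^2=\varrho^2L$, we have $\|y_+\|^2\le2\|y_-\|^2$ and hence $D^2\le3\|\nabla y_-\|^2$. So $\|y_-\|$ decreases, by (13).
- On the sphere $\|y\|=\varrho_0$, the norm $\|y\|$ decreases, by (12).

Weak solutions need not depend continuously on their data, so we use Fourier–Galerkin truncations of (2). For fixed $L$, the gradient of each of the three functionals is a multiple of $w$ plus a field bounded in $H^4$ on $\mathcal N$. The vector field of (2) is bounded in $H^{-3}$ on $\mathcal N$. Truncation therefore changes the three derivatives by amounts that tend to zero uniformly, and the three statements hold for every sufficiently fine truncation.

Take initial data on a segment in $E_+$ that runs from zero to the first point at which $Q=\varrho^2L$. By (8), $\|y_-\|^2<\varrho^2L$ on this segment. A Galerkin orbit starting there can leave $\mathcal N$ only through the face $Q=\varrho^2L$.

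The data whose orbits reach that face form a nonempty, relatively open subset of the segment. So do the data whose orbits enter $\|y\|<\varrho_0$ without having reached it. These subsets are disjoint, since the small ball is forward invariant. As the segment is connected, some orbit stays in $\mathcal N$ with $\|y\|\ge\varrho_0$ for all time.

As the truncation is refined, a subsequence of these orbits converges to a Leray–Hopf solution, strongly in $L^2$ at almost every time [2]. The limit does not tend to zero. This completes the proof of Theorem 1. ∎

### 3.4 Comparison with monotone criteria

Suppose that $Re\in\mathcal G$ exceeds some point of $\mathcal U\cup\mathcal S$. The energy method cannot prove stability at $Re$, since it would also prove it at that smaller value.

The same applies to any Lyapunov functional whose derivative along the viscous term is nonpositive. This is the infinite-dimensional version of the extra constraint in [1], which can therefore exclude globally stable flows. The functional $\|w-\chi(\Pi w)\|^2$ succeeds because its correction to the energy is adapted to the particular viscosity.

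## 4. Wall-Driven Flow Models

Let $\Omega$ be a container and $f=0$. After rescaling velocity and time, a flow with wall velocity $b$ at Reynolds number $\rho$ becomes a flow with viscosity one and wall velocity $\rho b$. We use these units from now on.

Let $\mathcal A$ be the space of smooth solenoidal fields on $\overline\Omega$ that are tangent to the wall. Let $V$ be the space of solenoidal fields in $H^1_0$, with norm $\|\nabla w\|$. For $U\in\mathcal A$, not necessarily steady, $u=U+w$ solves (1) precisely when

$$\partial_tw-\Delta w+w\cdot\nabla w+T_Uw+N(U)=0\quad\text{in }V', \tag{15}$$

where

$$T_Uw=U\cdot\nabla w+w\cdot\nabla U,\qquad N(U)=-\Delta U+U\cdot\nabla U .$$

We measure the difference between two such problems by

$$\operatorname{dist}(U,U')=\|U-U'\|_{L^1}+\|T_U-T_{U'}\|_{V\to V'}+\|N(U)-N(U')\|_{V'} .$$

Fields that are close in this distance can have very different wall values.

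**Theorem 3.** *Let $\Omega$ be any container, let $J\subset(0,\infty)$ be a compact interval, and let $\rho\mapsto U_\rho\in\mathcal A$ be continuous on $J$ in the $C^1$ norm. For every $\delta>0$ there are a smooth tangential field $b$ on $\partial\Omega$ and fields $U'_\rho\in\mathcal A$ such that*

$$U'_\rho|_{\partial\Omega}=\rho b,\qquad\operatorname{dist}(U_\rho,U'_\rho)<\delta\qquad\text{for all }\rho\in J .$$

For example, one may take $U_\rho=g(\rho)U$ with $g$ decreasing. Raising the Reynolds number of the new flow then imitates lowering that of the old one.

### 4.1 Reduction to a single step

Approximate $U_\rho/\rho$ by Bernstein polynomials. We may then assume that $U_\rho$ is smooth in $(\rho,x)$ and has wall value

$$\rho b_1+\rho^2b_2+\dots+\rho^db_d. \tag{16}$$

There is nothing to prove if $d=1$, so let $d\ge2$.

Let $n$ be the inward normal. For a coordinate function $\psi$ on a patch of the wall, put

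$$\kappa=|\nabla\psi|,\qquad t_1=\nabla\psi/\kappa,\qquad t_2=n\times t_1 .$$

By a partition of unity, $b_d$ is a finite sum of fields $g\,t_2$, each with $g$ compactly supported in a patch.

We will remove one term $\rho^dg\,t_2$ from (16), adding only terms of degrees $1$ and $d-1$. The family will remain smooth and will move arbitrarily little in $\operatorname{dist}$. Finitely many such steps lower $d$ by one, so induction on $d$ proves the theorem.

### 4.2 The streaming layer

Let $\zeta$ be the distance to the wall, and extend functions on the wall constantly along normals. For large $k$, introduce

$$\theta=k\psi,\qquad Y=k\zeta,\qquad\nabla_*=\kappa t_1\partial_\theta+n\partial_Y,\qquad\Delta_*=\kappa^2\partial_\theta^2+\partial_Y^2 .$$

Choose $g_1$, compactly supported in the patch, with $g_1=1$ on the support of $g$. Set $A=8\kappa\rho g$ and $B=\rho^{d-1}g_1$. The fields

$$Z_1=e^{-\kappa Y}\big(A(1-\kappa Y)\cos\theta\,t_1+A\kappa Y\sin\theta\,n+B\sin\theta\,t_2\big),$$

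$$p_1=2A\kappa e^{-\kappa Y}\sin\theta$$

satisfy $\Delta_*Z_1=\nabla_*p_1$ and $\nabla_*\cdot Z_1=0$.

Next solve

$$\Delta_*Z_2-\nabla_*p_2=Z_1\cdot\nabla_*Z_1,\qquad\nabla_*\cdot Z_2=0, \tag{17}$$

with decay as $Y\to\infty$. The right side is the sum of its $\theta$-mean and a second harmonic. Both have coefficients that are polynomials in $Y$ times $e^{-2\kappa Y}$.

For the second harmonic, (17) is the half-space Stokes problem at a nonzero wavenumber. It has a solution of the same form that vanishes at $Y=0$.

The mean of the right side is the $Y$-derivative of the mean of $(Z_1\cdot n)Z_1$. Its $t_1$ component is zero, and its normal component is absorbed by the pressure. Its $t_2$ component gives the streaming profile

$$-t_2\int_Y^\infty\tfrac12AB\kappa Y'e^{-2\kappa Y'}\,dY'.$$

The wall value of this profile is $-AB\,t_2/(8\kappa)=-\rho^dg\,t_2$.

Define $Z=k^{1/2}Z_1+Z_2$ and $p=k(k^{1/2}p_1+p_2)$, each multiplied by a fixed cutoff equal to one near the wall. Then

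$$Z|_{\partial\Omega}=k^{1/2}\big(8\kappa\rho g\cos\theta\,t_1+\rho^{d-1}g_1\sin\theta\,t_2\big)-\rho^dg\,t_2 .$$

This is the required change in (16).

### 4.3 Bounds on the remainder

Write $U=U_\rho$, and let

$$r=-\Delta Z+\nabla p+Z\cdot\nabla Z+U\cdot\nabla Z+Z\cdot\nabla U .$$

The terms of orders $k^{5/2}$ and $k^2$ cancel by construction. Curvature and derivatives of the amplitudes contribute terms smaller by a factor $k^{-1}$, up to polynomials in $Y$. Hence, uniformly in $\rho$ and for some $c>0$,

$$|r|+|\nabla Z|\le Ck^{3/2}e^{-ck\zeta},\qquad|Z|+|\nabla\cdot Z|\le Ck^{1/2}e^{-ck\zeta}. \tag{18}$$

Hardy's inequality states that $\|\phi/\zeta\|\le C\|\nabla\phi\|$ on $H^1_0$. By (18), $\|\zeta r\|$ is bounded, so $r$ is bounded in $H^{-1}$. Also $\nabla\cdot Z$ is bounded in $L^2$, and it has zero integral because $Z$ is tangent to the wall. Both tend to zero on compact subsets of $\Omega$, and therefore tend weakly to zero in those spaces.

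Let $Z'\in H^1_0$ solve the Stokes problem [2]

$$-\Delta Z'+\nabla q=-r,\qquad\nabla\cdot Z'=-\nabla\cdot Z .$$

It is smooth in $(\rho,x)$. As $k\to\infty$ it tends weakly to zero in $H^1_0$, and so strongly to zero in $L^4$. This convergence is uniform in $\rho$, since the argument applies along every sequence $\rho_k\in J$.

Set $U'=U+Z+Z'\in\mathcal A$. In $V'$,

$$N(U')-N(U)=(U+Z)\cdot\nabla Z'+Z'\cdot\nabla(U+Z)+Z'\cdot\nabla Z' .$$

For $w,\phi\in H^1_0$, Hardy's inequality and (18) give

$$|\langle Z\cdot\nabla w+w\cdot\nabla Z,\phi\rangle|\le Ck^{-1/2}\|\nabla w\|\,\|\nabla\phi\|. \tag{19}$$

Taking $w=Z'$ controls the terms of $N(U')-N(U)$ that contain $Z$. The others have $V'$ norm at most $C\|Z'\|_{L^4}$, after an integration by parts in $U\cdot\nabla Z'$. Similarly,

$$\|T_{U'}-T_U\|_{V\to V'}+\|U'-U\|_{L^1}\le C\big(k^{-1/2}+\|Z'\|_{L^4}\big).$$

Thus $\operatorname{dist}(U,U')\to0$ uniformly on $J$, which proves Theorem 3. ∎

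## 5. Stability of Wall-Driven Flows

We use a standard persistence property of eigenvalues. Suppose that a holomorphic family of Fredholm operators $V\to V'$ is singular at $\lambda_0$ and invertible on a small circle around $\lambda_0$. Then every sufficiently close family is singular somewhere inside the circle. Otherwise the maximum principle would bound its inverse at $\lambda_0$, and a Neumann series would invert the original operator there.

### 5.1 A fixed wall velocity

Let $U^*$ be the unstable flow assumed in Theorem 2. Then $N(U^*)=0$, and $-\Delta+T_{U^*}:V\to V'$ is invertible.

Choose an interval $J\supset\mathcal G\cup\mathcal U$ and a continuous function $g$ with $g=0$ on $\mathcal G$ and $g=1$ on $\mathcal U$. Apply Theorem 3 to $U_\rho=g(\rho)U^*$, with $\delta$ small.

For $\rho\in\mathcal G\cup\mathcal U$, the operator $-\Delta+T_{U'_\rho}$ has a uniformly bounded inverse, and $\|N(U'_\rho)\|_{V'}<\delta$. The contraction mapping theorem gives a steady solution $w_\rho$ of (15) with $\|\nabla w_\rho\|\le C\delta$. The steady flow $\widehat U_\rho=U'_\rho+w_\rho$ is smooth by elliptic regularity. It has wall velocity $\rho b$ and satisfies

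$$\|T_{\widehat U_\rho}-T_{U_\rho}\|_{V\to V'}\le C\delta .$$

For $\rho\in\mathcal G$ we have $U_\rho=0$, so $\widehat U_\rho$ is energy stable. For $\rho\in\mathcal U$, the unstable eigenvalue of $U^*$ persists. This proves Theorem 2(a).

### 5.2 A fixed body force

With $b$ as above, let

$$H_j=\operatorname{curl}\big(\zeta\,\omega(j\zeta)\,b\times n\big),$$

where $\omega$ is a compactly supported cutoff equal to one near zero. For large $j$, the field $H_j\in\mathcal A$ has wall value $b$. It is uniformly bounded and its support shrinks to the wall, so $\|H_j\|_{L^4}\to0$.

The field $U''_\rho=U'_\rho-\rho H_j$ vanishes on the wall. Writing the advection terms in divergence form shows that, uniformly on $J$,

$$\|T_{U''_\rho}-T_{U'_\rho}\|_{V\to V'}\to0,\qquad\|N(U''_\rho)-\rho\Delta H_j-N(U'_\rho)\|_{V'}\to0 .$$

For large $j$, the argument of Section 5.1 therefore applies to walls at rest and body force $\rho\Delta H_j$.

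A fixed force $f$ in (1) becomes $Re^2f$ in units with viscosity one. Carrying out the construction with $\rho=Re^2$, and taking $f=\Delta H_j$, proves Theorem 2(b).

## 6. A Taylor–Couette Example

It remains to verify the hypothesis of Theorem 2 in the stated containers. We use the classical analogy between centrifugal and convective instability [10].

In cylindrical coordinates, let $\Omega=\{(r-r_0,z)\in\Sigma\}$. Here $\Sigma$ is a fixed disc, or a fixed interval times a circle, and $r_0$ is large. For $M>0$, the circular Couette flow

$$U^*=r\,a(r)\,e_\theta,\qquad a(r)=M\big(2r_0^2/r^2-1\big),$$

is an unforced steady solution tangent to the wall. On axisymmetric perturbations,

$$-T_{U^*}w=2a(r)w_\theta\,e_r+2Mw_r\,e_\theta .$$

Multiplying the components of $w$ by $r/r_0$ identifies these perturbations with the fixed space

$$\{w\in H^1_0(\Sigma)^3:\partial_rw_r+\partial_zw_z=0\}.$$

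As $r_0\to\infty$, the sesquilinear forms defining the eigenvalue problem, divided by $2\pi r_0$, converge in norm. Their limit is the symmetric problem with Rayleigh quotient

$$\frac{\int_\Sigma\big(4Mw_rw_\theta-|\nabla w|^2\big)}{\int_\Sigma|w|^2}.$$

Taking $w_\theta=w_r\ne0$ shows that this problem has a positive eigenvalue when $M$ is large. By persistence, $U^*$ is linearly unstable when $r_0$ is large.

Finally, $T_{U^*}:V\to V'$ is compact and proportional to $M$. Zero is therefore an eigenvalue of the full three-dimensional problem only for a discrete set of values of $M$. A small change of $M$ avoids that set and preserves the instability. This completes the proof of Theorem 2. ∎

## 7. Conclusions

The Navier–Stokes equations do not by themselves provide a critical Reynolds number for global stability. Stability can be lost and regained any finite number of times, whether one fixes the laminar profile, the wall velocity or the body force. A certificate at one Reynolds number is therefore not, in general, a lower bound on the first loss of stability. Verification over whole intervals, as in [9], is needed unless monotonicity has been proved for the flow in question.

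The constructions have limitations. They prescribe the behaviour on compact sets and say nothing about the gaps between those sets. Theorem 1 needs a long box, and the data in Theorems 2 and 3 have large amplitude and fine structure. Whether global stability is monotone for plane Couette, plane Poiseuille or pipe flow is not decided here. A proof would have to use properties specific to those flows.

## Appendix A. Bounding the remainder $\Theta$

This appendix proves Lemma 2. A prime denotes $\partial_3$. On $\Omega_L$, cell functions and their derivatives are evaluated at $(x,m(x_3))$. We use repeatedly that

$$L=\varepsilon^{-2},\qquad\varepsilon/\eta=\varepsilon\eta^{3/2}L=\varepsilon^{1/5}.$$

### Part I: The corrector

At fixed $\mu$ we have $[W_3]=0$, and the horizontal mean of (6) gives

$$(\partial_3-\nu\partial_3^2)[W_h]=-\partial_3[W_3W_h].$$

Admissibility makes $[W^1_3W^1_h]$ independent of $x_3$. By (7),

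$$[W]=O(\varepsilon^3),\qquad\partial_\mu[W]=O(\varepsilon^3). \tag{A.1}$$

Put $X=W-\varepsilon v$. This field and its horizontal derivatives up to order three are bounded by $C\varepsilon\min(1,|m|)$. In particular $\|\chi\|\le C\varepsilon\|m\|$, which gives the first bound in (8).

Write $\chi=X+\chi_1$, where $\chi_1=-\nabla q-c$, the constant $c$ is the mean of $X$, and

$$\Delta q=\nabla\cdot X=\partial_\mu W_3\cdot m' .$$

The right side has zero horizontal mean, so $\|\nabla q\|_{H^1}\le C\varepsilon\|m'\|$. By (A.1), $|c|\le C\varepsilon^3$ and $\|c\|\le C\varepsilon^3\|m\|\le C\varepsilon\|m'\|$.

Each horizontal Fourier mode $k_h\ne0$ of $\nabla q$ is obtained from the same mode of $X$ by convolution in $x_3$. The kernel is a Dirac mass plus a function bounded by $C|k_h|e^{-|k_h||x_3|}$, so its total mass is bounded. Summing over $k_h$, using the horizontal regularity of $X$, gives $|\nabla q|\le C\varepsilon$. Thus $\widetilde W=W+\chi_1$ satisfies

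$$\|\widetilde W\|_\infty+\|\chi_1\|_\infty\le C\varepsilon,\qquad\|\chi_1\|_{H^1}\le C\varepsilon\|m'\|. \tag{A.2}$$

Next, $m-\Pi y=\Pi[X]$ has norm at most $C\varepsilon\|m'\|$, by (A.1). Hence $\|m'\|\le D+C\varepsilon\eta\|m'\|$. This proves the rest of (8), and also gives

$$\|y-m\|\le C\eta^{-1}D,\qquad\|\chi\|\le C\varepsilon^{-1}D. \tag{A.3}$$

### Part II: The rate of change of $m$

Applying $\Pi$ to (2) gives

$$\partial_tm=-m'+\nu m''-\partial_3\Pi\big[\varepsilon v_3w_h^\circ+\varepsilon w_3v_h+w_3w_h^\circ\big].$$

Substitute $w=y+\chi$. Every product except $y_3y_h^\circ$ has one factor bounded pointwise by $C\varepsilon$ and another with $L^2$ norm at most $C\varepsilon^{-1}D$. Each such product therefore has norm at most $CD$.

In $\mathcal B$, the remaining product satisfies

$$\|y_3y_h^\circ\|_{L^1}\le\|y\|D\le CLD.$$

Since $\Pi$ retains $O(\eta L)$ modes, $\partial_3\Pi$ has norm at most $C\eta^{3/2}$ from $L^1$ to $L^2$. It follows that

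$$\varepsilon\|\partial_tm\|\le C(\varepsilon+\varepsilon\eta^{3/2}L)D\le C\varepsilon^{1/5}D. \tag{A.4}$$

### Part III: The residual

Substituting $u=e_3+\widetilde W+y$ into (1) gives (9), with

$$\Theta=L^{-1}\partial_3R(m)-\partial_t\chi-(y-m)\cdot\nabla\widetilde W-F,$$

$$F=(e_3+m+\widetilde W)\cdot\nabla\widetilde W-\nu\Delta\widetilde W-f .$$

Let $\phi$ be solenoidal with zero mean. Call a term *negligible* if its inner product with $\phi$ has magnitude at most $C\varepsilon^{1/5}D\|\nabla\phi\|$.

By (A.1),

$$|\langle\partial_t\chi,\phi\rangle|=|\langle\partial_\mu W\cdot\partial_tm,\phi\rangle|\le C\big(\varepsilon\|\phi^\circ\|+\varepsilon^3\|\phi\|\big)\|\partial_tm\|.$$

So $\partial_t\chi$ is negligible, by (4) and (A.4). After an integration by parts, (A.2) and (A.3) show that $(y-m)\cdot\nabla\widetilde W$ is negligible too.

To treat $F$, write (6) as $\nabla_x\cdot\mathcal T=f$, where

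$$\mathcal T=(e_3+\mu+W)\otimes W-\nu\nabla_xW+\pi\,\mathrm{Id}$$

and the divergence acts on the first index. Since $\mu$ is horizontal, the vertical flux contains no factor of $\mu$:

$$\sigma=e_3\cdot\mathcal T=W+W_3W-\nu\partial_3W+\pi e_3 .$$

The chain rule gives

$$F=\partial_\mu\sigma\cdot m'+m\cdot\nabla\chi_1+\nabla\cdot\mathcal T_1-\nabla\big(\pi(x,m)\big),$$

$$\mathcal T_1=(e_3+W)\otimes\chi_1+\chi_1\otimes\widetilde W-\nu\nabla\chi_1-\nu e_3\otimes(\partial_\mu W\cdot m').$$

The gradient does not contribute. By (A.2), $\|\mathcal T_1\|\le C\varepsilon D$, so $\nabla\cdot\mathcal T_1$ is negligible.

Although $m$ may be large, we have

$$m\cdot\nabla\chi_1=-\nabla(m\cdot\nabla q)+(m'\cdot\nabla q)e_3 .$$

This is negligible because $|\nabla q|\le C\varepsilon$ and $\|\phi_3\|\le\|\nabla\phi\|$.

The term $\partial_\mu\sigma^\circ\cdot m'$ has norm at most $C\varepsilon D$ and pairs only with $\phi^\circ$. It is therefore negligible.

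Finally, $[f]=0$ implies that $[\sigma]$ is independent of $x_3$ at fixed $\mu$, and so equals its cell mean. Its vertical component does not contribute, since $[\phi_3]=0$. By (7), its horizontal components satisfy

$$[\sigma_h](\mu)-[\sigma_h](0)=\varepsilon^2R(\mu)+O(\varepsilon^3|\mu|).$$

Consequently

$$\langle\partial_\mu[\sigma]\cdot m',\phi\rangle=-L^{-1}\langle R(m),\partial_3\phi\rangle+O(\varepsilon D\|\nabla\phi\|).$$

The main term cancels the first term of $\Theta$, which proves Lemma 2. ∎

## Appendix B. Existence of waves with a prescribed flux

This appendix proves Lemma 1. Let $s$ be rational, and let $j$ be a positive integer with $js\in\mathbb Z$. For $p\in\mathbb R$ and $\tau>0$, consider the solenoidal wave

$$(-\tau s,\ p/\tau,\ \tau)\cos(jx_1+jsx_3). \tag{B.1}$$

Put $\kappa=j(1+s^2)$. The operator $\mathcal L_\mu^{-1}\mathcal L_0$ multiplies the squared amplitude of this wave by

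$$\frac{\nu^2\kappa^2+s^2}{\nu^2\kappa^2+(s+\mu_1)^2}=1-\mu_1h_{\kappa,s}(\mu_1,\nu),$$

where

$$h_{\kappa,s}(x,\nu)=\frac{2s+x}{\nu^2\kappa^2+(s+x)^2}.$$

The contribution of the wave to $R$ is therefore

$$\tfrac12(\tau^2s,\,-p)\,\mu_1h_{\kappa,s}(\mu_1,\nu).$$

The second component has an arbitrary real coefficient. The first is $O(\tau^2|\mu|)$ as $\tau\to0$. Exchanging the two horizontal directions gives the corresponding functions of $\mu_2$, and the contribut
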